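\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A reverse Chernoff bound for the discrimination of Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two equiprobable bosonic Gaussian states, we show that the quantum Chernoff bound $e^{-\xi}/2$ exceeds the minimal error probability by at most a factor $11\xi+15$. This holds for every finite number of modes and copies, with no assumption on energy, squeezing or purity. For large $\xi$ the worst-case factor is $[2e+o(1)]\,\xi$, and two modes suffice to reach it. The proof rests on the fact that the overlap $\Tr(\rho_A^z\rho_B^{1-z})$ of two Gaussian states has no zeros in the strip $0<\re z<1$.
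\end{abstract}

\maketitle

\section{Introduction}

Deciding between two equiprobable quantum states from $N$ copies entails a minimal error probability $P^{(N)}$. It is given by a trace norm \cite{Helstrom} which can rarely be evaluated. In practice one uses the quantum Chernoff bound \cite{Audenaert}
\begin{equation}
P^{(N)}\leq P_{QC}^{(N)}:=\tfrac12e^{-N\kappa},\qquad e^{-\kappa}:=\inf_{0<s<1}Q_s,\qquad Q_s:=\Tr(\rho_A^s\rho_B^{1-s}),
\end{equation}
whose exponent is exact when the states are fixed and $N\to\infty$ \cite{NS}. At a given $N$ the bound can be far from the truth. For instance, the qubit states $\mathrm{diag}(1-\epsilon,\epsilon)$ and $\mathrm{diag}(\epsilon,1-\epsilon)$ with small $\epsilon$ have $P^{(1)}=\epsilon$ but $P_{QC}^{(1)}\simeq\sqrt\epsilon$.

For Gaussian states of bosonic modes, a formula for $Q_s$ was found by Calsamiglia \emph{et al.} \cite{Calsamiglia}. Pirandola and Lloyd \cite{PL} expressed it through the normal mode decompositions and derived simpler upper bounds from it. Their formula is now a standard tool, e.g., in quantum illumination \cite{Tan}. The lower bounds that usually accompany it are based on the fidelity or on $Q_{1/2}$ \cite{PL,Tan,Pereira}, and they can be as small as the \emph{square} of the Chernoff bound. Here we ask by how much the Gaussian formula can actually overestimate the error. We prove that every pair of Gaussian states of finitely many modes satisfies
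\begin{equation}
\frac{P_{QC}^{(N)}}{11N\kappa+15}\leq P^{(N)}\leq P_{QC}^{(N)}\qquad(N\geq1).  \label{main}
\end{equation}
Thus the formula is correct up to a logarithmic factor, even for one copy. This factor cannot be removed: as $N\kappa\to\infty$, the largest possible value of $P_{QC}^{(N)}/P^{(N)}$ is $[2e+o(1)]N\kappa$. If $Q_s=Q_{1-s}$, the ratio is at most $\sqrt{2\pi(N\kappa+5/4)}$. We also extend Eq.~(\ref{main}) to unequal priors and to asymmetric discrimination.

The closest earlier work is by Cheng and Liu \cite{ChengLiu}. For arbitrary states, they show that the error is determined within a factor $2$ by a harmonic mean of the Nussbaum--Szko\l a distributions. We start from their lower bound, and our task is to compare that mean with $e^{-N\kappa}$. For a fixed pair obeying Cram\'er-type conditions, they also prove that $P^{(N)}$ is of order $N^{-1/2}e^{-N\kappa}$ for large $N$ (see Ref.~\cite{AMV} for earlier finite-size bounds). This is finer than Eq.~(\ref{main}) in its dependence on $N$, but the constants depend on the states. Our example shows that no square-root law holds uniformly over Gaussian states. For correlated modes, Mosonyi \cite{Mosonyi} proved that the Chernoff exponent is exact for gauge-invariant Gaussian states on a lattice, with translation-invariant quasi-free parts. We obtain the equality of the two exponents for arbitrary sequences of Gaussian pairs.

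Classical reverse Chernoff bounds, under other hypotheses, appear in Refs.~\cite{Theo,ZZ}. The absence of complex zeros is a familiar hypothesis in limit theorems \cite{CS,MS}, and we borrow this idea. We exploit it by dividing a Wronskian by a non-vanishing function, a device known from the polynomial $abc$ theorem \cite{Stothers}.

The paper is organized as follows. Sec.~\ref{GaussSEC} fixes the notation for Gaussian states. In Sec.~\ref{qcbSEC} we recall the harmonic-mean bound and continue the Gaussian formula to complex orders. Sec.~\ref{mainSEC} contains the main results and the extremal example, and Sec.~\ref{concSEC} concludes. One technical estimate is proved in the Appendix.

\section{Gaussian states in brief\label{GaussSEC}}

We use the conventions of Ref.~\cite{PL}, where the vacuum has the identity as its correlation matrix (CM). An $n$-mode Gaussian state is specified by a displacement $\bar{\mathbf x}\in\mathbb R^{2n}$ and a CM
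\begin{equation}
\mathbf V=\mathbf S\Big[\bigoplus_{k=1}^n\nu_k\mathbf I_k\Big]\mathbf S^T .
\end{equation}
Here $\mathbf S$ is real and symplectic, $\mathbf I_k$ is the $2\times2$ identity, and the numbers $\nu_k\geq1$ form the symplectic spectrum. The thermal state
\begin{equation}
\sigma_\eta:=(1-\eta)\sum_{j\geq0}\eta^j|j\rangle\langle j|\qquad(0\leq\eta<1)
\end{equation}
has $\nu=(1+\eta)/(1-\eta)$. Two Gaussian states whose displacements differ by $\mathbf d$ have the overlap
\begin{equation}
\Tr(\rho\rho')=\frac{2^n\exp[-\frac12\mathbf d^T(\mathbf V+\mathbf V')^{-1}\mathbf d]}{\sqrt{\det(\mathbf V+\mathbf V')}} .  \label{overlap}
\end{equation}

The powers of a Gaussian state are described in Ref.~\cite{PL} by two functions. With $\eta=(\nu-1)/(\nu+1)$ and $0^z:=0$, they are
\begin{equation}
G_z(\nu):=\frac{(1-\eta)^z}{1-\eta^z},\qquad\Lambda_z(\nu):=\frac{1+\eta^z}{1-\eta^z}.
\end{equation}
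We need them at complex $z$. For $\re z>0$ we have $|\eta^z|<1$. Hence both functions are analytic there, and
\begin{equation}
G_z(\nu)\neq0,\qquad\re\Lambda_z(\nu)>0 .  \label{GL}
\end{equation}
We also set $\mathbf V(z):=\mathbf S[\bigoplus_k\Lambda_z(\nu_k)\mathbf I_k]\mathbf S^T$.

\section{Quantum Chernoff bound and harmonic mean\label{qcbSEC}}

A test between $\rho_A$ and $\rho_B$ is an operator $0\leq T\leq I$. Its two error probabilities are $\Tr[\rho_A(I-T)]$ and $\Tr(\rho_BT)$. Given weights $a,b\in(0,1]$, we define the minimal weighted error $E$ and the exponent $\xi$ by
\begin{equation}
E:=\min_T\big\{a\,\Tr[\rho_A(I-T)]+b\,\Tr(\rho_BT)\big\},\qquad e^{-\xi}:=\inf_{0<s<1}a^sb^{1-s}Q_s .
\end{equation}
The quantum Chernoff bound states that $E\leq e^{-\xi}$ \cite{Audenaert}, also in infinite dimension (see Theorem~4.2 of Ref.~\cite{ChengLiu}). Tensor powers of Gaussian states are Gaussian, so it is enough to treat one copy. Indeed, for the states $\rho_A^{\otimes N},\rho_B^{\otimes N}$ and $a=b=1$,
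\begin{equation}
E=2P^{(N)},\qquad\xi=N\kappa .  \label{dictionary}
\end{equation}

Let $\rho_A=\sum_ip_i|e_i\rangle\langle e_i|$ and $\rho_B=\sum_jr_j|f_j\rangle\langle f_j|$ be spectral decompositions with $p_i,r_j>0$. The following form of the Nussbaum--Szko\l a bound \cite{NS} is contained in Theorem~4.2 of Ref.~\cite{ChengLiu}. We include its short proof.

\begin{lemma}\label{harmLEM}
For any two states and any weights,
\begin{equation}
E\geq H:=\sum_{i,j}\frac{ap_i\,br_j}{ap_i+br_j}\,|\langle f_j|e_i\rangle|^2 .  \label{Hdef}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~We have $T\geq T^2$ and $I-T\geq(I-T)^2$. By Bessel's inequality, the weighted error of $T$ is therefore at least
\begin{equation}
\sum_{i,j}\Big[ap_i|\langle f_j|(I-T)|e_i\rangle|^2+br_j|\langle f_j|T|e_i\rangle|^2\Big].
\end{equation}
It remains to apply $p|x|^2+r|y|^2\geq\frac{pr}{p+r}|x+y|^2$ to each term.~$\blacksquare$

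\medskip
The series $Q_z:=\sum_{i,j}p_i^zr_j^{1-z}|\langle f_j|e_i\rangle|^2$ extends $Q_s$ analytically to the strip
\begin{equation}
\mathcal S:=\{z\in\mathbb C:0<\re z<1\}.
\end{equation}
On the closure $\bar{\mathcal S}$ it is continuous and satisfies $|Q_z|\leq1$.

Suppose that the states are not orthogonal, so that $H>0$. By Eq.~(\ref{overlap}), this is always so for Gaussian states. The terms of Eq.~(\ref{Hdef}), divided by $H$, then form a probability distribution on the pairs $(i,j)$. Consider the random variable $X:=\log(ap_i/br_j)$ under this distribution, and let $\varphi(z):=\EE\,e^{zX}$. Comparing term by term, we find
\begin{equation}
q(z):=a^zb^{1-z}Q_z=H\,[\varphi(z)+\varphi(z-1)]\qquad(z\in\bar{\mathcal S}).  \label{split}
\end{equation}
In particular, $\log\varphi$ is finite, continuous and convex on $[-1,1]$, and it vanishes at $0$. Moreover, $e^{-\xi}\leq q\leq1$ on $[0,1]$.

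\subsection{The Gaussian formula at complex orders}

Now let $\rho_A$ and $\rho_B$ be Gaussian, with symplectic spectra $\{\alpha_k\}$ and $\{\beta_k\}$ and relative displacement $\mathbf d$. Theorem~2 of Ref.~\cite{PL} states that, for $0<s<1$,
\begin{equation}
Q_s=\frac{2^n\prod_kG_s(\alpha_k)G_{1-s}(\beta_k)}{\sqrt{\det\boldsymbol\Sigma(s)}}\exp\big[-\tfrac12\mathbf d^T\boldsymbol\Sigma(s)^{-1}\mathbf d\big],\qquad\boldsymbol\Sigma(s):=\mathbf V_A(s)+\mathbf V_B(1-s).  \label{PLformula}
\end{equation}
Our lower bounds use only the following consequence of this formula.

\begin{lemma}\label{zeroLEM}
For two Gaussian states, $Q_z\neq0$ for every $z\in\mathcal S$.
\end{lemma}

\noindent\textbf{Proof.}~For $z\in\mathcal S$, the matrix $\boldsymbol\Sigma(z)$ is complex symmetric, and its real part is positive definite by Eq.~(\ref{GL}). Thus $\re[\mathbf v^\dagger\boldsymbol\Sigma(z)\mathbf v]>0$ for $\mathbf v\neq0$, and $\boldsymbol\Sigma(z)$ is invertible. Both sides of
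\begin{equation}
Q_z^2\det\boldsymbol\Sigma(z)=4^n\exp\big[-\mathbf d^T\boldsymbol\Sigma(z)^{-1}\mathbf d\big]\prod_kG_z(\alpha_k)^2G_{1-z}(\beta_k)^2
\end{equation}
are therefore analytic in $\mathcal S$. They agree on $(0,1)$ by Eq.~(\ref{PLformula}), hence in all of $\mathcal S$. The right-hand side never vanishes.~$\blacksquare$

\medskip
The qubit states of the Introduction do not have this property, since their $Q_z$ has zeros on the line $\re z=1/2$. They are Gaussian states of one \emph{fermionic} mode, so Eq.~(\ref{main}) is false for fermions.

\section{Computable lower bounds for Gaussian states\label{mainSEC}}

By Lemma~\ref{zeroLEM}, the function $\psi:=-\log q$ has an analytic branch in $\mathcal S$ which is real on $(0,1)$. It satisfies $\re\psi\geq0$ in $\mathcal S$ and $\psi\leq\xi$ on $(0,1)$. The Schwarz--Pick lemma, for maps from the strip to the right half-plane, gives
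\begin{equation}
|\psi'(z)|\leq\frac{\pi\,\re\psi(z)}{\sin\pi x}\leq\frac{\re\psi(z)}{x(1-x)},\qquad x:=\re z .  \label{SP}
\end{equation}
Inserting Eq.~(\ref{split}) into $q'+\psi'q=0$, we obtain two expressions for a single analytic function,
\begin{equation}
W(z):=\varphi'(z)+\psi'(z)\varphi(z)=-\varphi'(z-1)-\psi'(z)\varphi(z-1).  \label{Wdef}
\end{equation}
This is the Wronskian of $\varphi(z-1)$ and $\varphi(z)$, divided by their sum. Since $\varphi(0)=1$, the first expression is easy to bound near the left edge of $\mathcal S$, and the second near the right edge. The maximum principle then leads to the following

\begin{theorem}\label{mainTHEO}
For any two Gaussian states of finitely many modes and any weights $a,b\in(0,1]$, we have the ``reverse Chernoff bound''
\begin{equation}
E\geq\frac{e^{-\xi}}{4e\,\xi+2e^2}\geq\frac{e^{-\xi}}{11\xi+15}.  \label{reverse}
\end{equation}
In particular, Eq.~(\ref{main}) holds for every $N\geq1$.
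\end{theorem}

\noindent\textbf{Proof.}~By Lemma~\ref{harmLEM}, it suffices to show that $e^{-\xi}\leq(4e\xi+2e^2)H$. We may therefore assume $e^{-\xi}>2e^2H$. Then Eq.~(\ref{split}) at $z=0$ and $z=1$ gives $\varphi(\pm1)>1$. Thus $\varphi(s)-\varphi(s-1)$ is negative at $s=0$ and positive at $s=1$, and we can fix $s\in(0,1)$ such that
\begin{equation}
\varphi(s)=\varphi(s-1)=:e^L .
\end{equation}
Since $2He^L=q(s)\geq e^{-\xi}$, we have $L>2$.

We first bound $W(s)$ from below. The convexity of $\log\varphi$ gives $(\log\varphi)'(s)\geq L/s$ and $(\log\varphi)'(s-1)\leq-L/(1-s)$. When the two expressions in Eq.~(\ref{Wdef}) are averaged at $z=s$, the terms with $\psi'$ cancel. Hence
\begin{equation}
W(s)=\frac{\varphi'(s)-\varphi'(s-1)}2\geq\frac{Le^L}{2s(1-s)} .  \label{Wlower}
\end{equation}

We now bound $W$ from above on the two vertical lines through
\begin{equation}
x_0:=\frac sL,\qquad x_1:=1-\frac{1-s}L .
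\end{equation}
These points satisfy $0<x_0<s<x_1<1$ and $x_j(1-x_j)\geq s(1-s)/L$. The variable $Y:=x_0X$ has $\EE\,e^{LY}=e^L$. Since $L>2$, Jensen's inequality gives $\EE\,e^Y\leq e$ and $\EE\,e^{2Y}\leq e^2$. Using $|y|e^y\leq(1+e^{2y})/e$, we obtain for $\re z=x_0$
\begin{equation}
|\varphi(z)|\leq e,\qquad|\varphi'(z)|\leq\frac{\EE\,(|Y|e^Y)}{x_0}\leq\frac{1+e^2}{e\,x_0}\leq\frac{e^2}{2x_0}.
\end{equation}
The first expression for $W$ and Eq.~(\ref{SP}) then give, on this line,
\begin{equation}
|W(z)|\leq\frac{e\,[\re\psi(z)+e/2]}{x_0(1-x_0)}\leq\frac{eL}{s(1-s)}\,\Big|\psi(z)+\frac e2\Big| .  \label{Wupper}
\end{equation}
For $\re z=x_1$ we use the second expression for $W$ and the variable $Y:=(x_1-1)X$. Again $\EE\,e^{LY}=e^L$, so the same steps give the last bound of Eq.~(\ref{Wupper}) on this line too.

The function $W/(\psi+e/2)$ is analytic for $x_0\leq\re z\leq x_1$. It is also bounded there, by Eq.~(\ref{SP}) and the boundedness of $\varphi$ and $\varphi'$. By the maximum principle for a strip, the last bound of Eq.~(\ref{Wupper}) holds at $z=s$. Comparing with Eq.~(\ref{Wlower}), we get
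\begin{equation}
e^L\leq2e\,[\psi(s)+e/2]\leq2e\xi+e^2 .
\end{equation}
Since $e^{-\xi}\leq2He^L$, this proves Eq.~(\ref{reverse}). Eq.~(\ref{main}) follows from Eq.~(\ref{dictionary}).~$\blacksquare$

\medskip
The constants do not depend on the states. As a result, no independence or stationarity is needed to identify error exponents.

\begin{corollary}
Consider any sequence of pairs of Gaussian states, each on finitely many modes. Let $P_m$ and $\kappa_m$ be their single-copy error probabilities and Chernoff exponents, and let $v_m\to+\infty$. Then $-v_m^{-1}\log P_m$ and $v_m^{-1}\kappa_m$ have the same lower limit and the same upper limit.
\end{corollary}

\noindent\textbf{Proof.}~By Eq.~(\ref{main}), $0\leq-\log(2P_m)-\kappa_m\leq\log(11\kappa_m+15)$. For each $\delta>0$, the last term is at most $\delta\kappa_m$ plus a constant.~$\blacksquare$

\medskip
By varying the weights, we can also control the two error probabilities separately.

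\begin{corollary}
Consider two Gaussian states and two thresholds $\epsilon_A,\epsilon_B\in(0,1]$. Set
\begin{equation}
\epsilon:=\min(\epsilon_A,\epsilon_B),\qquad\Theta:=\inf_{0<s<1}\epsilon_A^{-s}\epsilon_B^{s-1}Q_s .
\end{equation}
A test with $\Tr[\rho_A(I-T)]\leq\epsilon_A$ and $\Tr(\rho_BT)\leq\epsilon_B$ exists if $\Theta\leq1$. It does not exist if $\Theta>22\log(1/\epsilon)+30$.
\end{corollary}

\noindent\textbf{Proof.}~Take $a=\epsilon/\epsilon_A$ and $b=\epsilon/\epsilon_B$, so that $e^{-\xi}=\epsilon\Theta$. If $\Theta\leq1$, the usual Chernoff bound gives $E\leq\epsilon$, and the optimal test meets both thresholds. Conversely, a test meeting both thresholds implies $E\leq2\epsilon$. If $\Theta>1$, we have $\xi<\log(1/\epsilon)$, and Eq.~(\ref{reverse}) gives $\Theta\leq22\log(1/\epsilon)+30$.~$\blacksquare$

\subsection{The optimal constant}

For large $\xi$, the coefficient $4e$ in Eq.~(\ref{reverse}) can be halved. The proof works on the edges of the strip, so we first remove any difficulty with boundary values.

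Consider a function $q(z)=\int e^{zx}\mu(dx)$, where $\mu$ is a nonzero positive measure and the integral converges on $\bar{\mathcal S}$. It has the form $H[\varphi(z)+\varphi(z-1)]$, where $H:=\int(1+e^{-x})^{-1}\mu(dx)$ and $X$ has the law $H^{-1}(1+e^{-x})^{-1}\mu(dx)$. The function in Eq.~(\ref{split}) is of this type. We call $q$ \emph{regular} if the integral converges, with $0<|q|\leq1$, on an open vertical strip containing $\bar{\mathcal S}$. We define $\psi$ and $W$ as before, and write $X_\pm:=\max(\pm X,0)$. The following estimate is proved in the Appendix.

\begin{lemma}\label{refLEM}
There is an absolute constant $C$ with the following property. If $q$ is regular and $q\geq e^{-\xi}$ on $[0,1]$, then
\begin{equation}
|W(s)|\leq(2e^\delta\xi+2e)\max(\EE X_+,\EE X_-)+\frac{C\xi}{\delta\,s(1-s)}
\end{equation}
for all $0<s<1$ and $0<\delta\leq1$.
\end{lemma}

\begin{theorem}\label{sharpTHEO}
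For every $c>2e$ there is a number $\xi_c$, depending only on $c$, such that
\begin{equation}
E\geq\frac{e^{-\xi}}{c\,\xi}
\end{equation}
for all pairs of Gaussian states and all weights $a,b\in(0,1]$ with $\xi\geq\xi_c$.
\end{theorem}

\noindent\textbf{Proof.}~It suffices to show that $H\geq e^{-\xi}/(c\xi)$ whenever $q$ is regular, $q\geq e^{-\xi}$ on $[0,1]$, and $\xi\geq\xi_c$. Indeed, let $q$ come from a Gaussian pair, and let $0<\vartheta<1/2$. By Lemma~\ref{zeroLEM}, the function $q(\vartheta+(1-2\vartheta)z)$ is regular, and it is at least $e^{-\xi}$ on $[0,1]$. Its constant $H$ equals
\begin{equation}
H_\vartheta=\int\frac{e^{\vartheta x}}{1+e^{-(1-2\vartheta)x}}\,\mu(dx).
\end{equation}
The integrand is dominated by $1+e^x$, so $H_\vartheta\to H\leq E$ as $\vartheta\to0$.

Let $q$ be regular, fix $0<\delta<1/4$, and let $\xi>1/\delta$. We may assume $H\leq e^{-\xi}/\xi$, so that $\varphi(s)+\varphi(s-1)\geq\xi$ on $[0,1]$. Define
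\begin{equation}
R(s):=\frac{\varphi(s)}{\varphi(s)+\varphi(s-1)}=\frac{H\varphi(s)}{q(s)},\qquad\text{so that}\qquad(\log R)'=\frac W\varphi .
\end{equation}
This function is nondecreasing, because $\log\varphi$ is convex. Also, $R(0)\leq1/\xi$ and $R(1)\geq1-1/\xi$. Hence there are $0<s_0<s_1<1$ with $R(s_0)=\delta$ and $R(s_1)=1-\delta$. Both $\log\varphi(s_0)$ and $\log\varphi(s_1-1)$ are at least $L:=\log(\delta\xi)>0$. Set
\begin{equation}
m:=\max\Big\{\frac{\log\varphi(s_0)}{s_0},\ \frac{\log\varphi(s_1-1)}{1-s_1}\Big\}.
\end{equation}
Replacing $q(z)$ by $q(1-z)$ preserves $H$ and changes the sign of $X$, which exchanges the two entries. We may thus assume that $m$ equals the first one.

Both $1/s_0$ and $1/(1-s_1)$ are at most $m/L$. Therefore $1/[s(1-s)]\leq2m/L$ on $[s_0,s_1]$. By Jensen's inequality,
\begin{equation}
\EE X_+\leq s_0^{-1}\log[1+\varphi(s_0)]\leq m(1+1/L),
\end{equation}
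and the same bound for $\EE X_-$ follows from $\varphi(s_1-1)$. Lemma~\ref{refLEM} now gives
\begin{equation}
|W|\leq D\,\xi m\ \text{ on }[s_0,s_1],\qquad D:=\Big(2e^\delta+\frac{2e}\xi\Big)\Big(1+\frac1L\Big)+\frac{2C}{\delta L}.
\end{equation}

Choose $s_*\in(s_0,s_1)$ with $R(s_*)=1/e$. Then $\varphi(s_*)\geq e^{-\xi}/(eH)$. By convexity, $(\log\varphi)'\geq m$ to the right of $s_0$, so $\varphi(s)\geq\varphi(s_*)e^{m(s-s_*)}$ for $s\geq s_*$. It follows that
\begin{equation}
1+\log(1-\delta)=\int_{s_*}^{s_1}\frac{W(s)}{\varphi(s)}\,ds\leq\frac{D\xi}{\varphi(s_*)}\leq eD\,\xi e^{\xi}H .
\end{equation}
The number $D$ depends only on $\delta$ and $\xi$, and tends to $2e^\delta$ as $\xi\to\infty$. Taking first $\delta$ small and then $\xi_c$ large, we obtain $eD/[1+\log(1-\delta)]\leq c$ for all $\xi\geq\xi_c$.~$\blacksquare$

\subsection{Symmetric pairs}

A smaller factor is possible when $Q_s=Q_{1-s}$. This symmetry holds if a unitary exchanges the two states. By Eq.~(\ref{PLformula}), it also holds whenever they have the same CM.

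\begin{theorem}\label{symTHEO}
If two Gaussian states satisfy $Q_s=Q_{1-s}$ for all $0<s<1$, then for every $N\geq1$
\begin{equation}
P^{(N)}\geq\frac{P_{QC}^{(N)}}{\sqrt{2\pi(N\kappa+5/4)}} .  \label{symbound}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}~We use Eq.~(\ref{dictionary}). The symmetry gives $\psi(z)=\psi(1-z)$ in $\mathcal S$, so $\psi(\frac12+it)$ is real. Since $\psi$ is concave on $(0,1)$, we also have $\psi(\frac12)=\xi$. The map $\zeta=\tan[\frac\pi2(z-\frac12)]$ sends $\mathcal S$ onto the unit disc, and $\psi$ is even in $\zeta$. Thus $\psi$ is an analytic function of $\zeta^2$ with nonnegative real part. Harnack's inequality in this variable gives
\begin{equation}
\psi(\tfrac12+it)\leq\xi\,\frac{1+\tanh^2(\pi t/2)}{1-\tanh^2(\pi t/2)}=\xi\cosh\pi t .
\end{equation}
By Eq.~(\ref{split}), $q(\frac12+it)=2H\,\EE[\cosh(X/2)e^{itX}]$. Since $\int_{\mathbb R}e^{itx}dt/\cosh\pi t=1/\cosh(x/2)$, we get
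\begin{equation}
H=\frac12\int_{\mathbb R}\frac{q(\frac12+it)}{\cosh\pi t}\,dt\geq\frac12\int_{\mathbb R}\frac{e^{-\xi\cosh\pi t}}{\cosh\pi t}\,dt=\frac{e^{-\xi}}{\sqrt2\,\pi}\int_{\mathbb R}\frac{e^{-\xi y^2}\,dy}{(1+y^2)\sqrt{1+y^2/2}},
\end{equation}
where $y=\sqrt2\sinh(\pi t/2)$. The last integrand is at least $e^{-(\xi+5/4)y^2}$. Integrating and applying Lemma~\ref{harmLEM} gives Eq.~(\ref{symbound}).~$\blacksquare$

\medskip
As an illustration, take two single-mode thermal states with the same eigenvalue $\nu$, displaced by a distance $d$. They have $\kappa=d^2/[4(\nu+\sqrt{\nu^2-1})]$. Homodyne detection of one copy errs with probability $\frac12\mathrm{erfc}\sqrt{d^2/8\nu}$. For $\nu\to\infty$ at fixed $\kappa$, this tends to $\frac12\mathrm{erfc}\sqrt\kappa\leq P_{QC}^{(1)}/\sqrt{\pi\kappa}$. Hence, for large $\kappa$, Eq.~(\ref{symbound}) cannot be improved by more than a factor $\sqrt2$.

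In the same limit the fidelity $F=e^{-d^2/4\nu}$ tends to $e^{-2\kappa}$. At $\kappa=13$ we have $P_{QC}^{(1)}\simeq1.1\times10^{-6}$, while the lower bound $F_-=(1-\sqrt{1-F})/2$ used in Ref.~\cite{PL} is about $1.3\times10^{-12}$. Theorems~\ref{mainTHEO} and~\ref{symTHEO} give about $7.2\times10^{-9}$ and $1.2\times10^{-7}$, respectively.

\subsection{Discrimination of two-mode Gaussian states: an extremal example}

It remains to show that the constant $2e$ is reached. For $\lambda>2$, set
\begin{equation}
\tau:=1-\frac1\lambda,\qquad r:=\frac{1-\tau}{1+\tau},\qquad v:=e^{-\sqrt\lambda},\qquad\eta:=\frac v{\lambda^2}.
\end{equation}
Let $|\Psi\rangle$ be the pure single-mode Gaussian state with CM $\mathrm{diag}(r,1/r)$ and displacement $(\sqrt{2\lambda(1+r)},0)$. We consider the pair
\begin{equation}
\rho_A=\sigma_\eta\otimes|0\rangle\langle0|,\qquad\rho_B=|\Psi\rangle\langle\Psi|\otimes\sigma_{1-v}.  \label{pair}
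\end{equation}

\begin{theorem}
For $\lambda\to\infty$, the states of Eq.~(\ref{pair}) satisfy $\kappa/\lambda\to1$ and
\begin{equation}
\frac{P_{QC}^{(1)}}{P^{(1)}}=[2e+o(1)]\,\kappa .
\end{equation}
Hence Theorem~\ref{sharpTHEO} fails for every $c<2e$.
\end{theorem}

\noindent\textbf{Proof.}~Applying Eq.~(\ref{overlap}) to $|\Psi\rangle$ and $\sigma_w$, we find the photon-number generating function
\begin{equation}
g(w):=\sum_j|\langle j|\Psi\rangle|^2w^j=\frac{g_0}{\sqrt{1-\tau^2w^2}}\exp\Big[\frac{(2\lambda-1)w}{1+\tau w}\Big],\qquad g_0:=\sqrt{1-\tau^2}\,e^{-\lambda}.
\end{equation}
In terms of this function, $Q_s=(1-\eta)^sv^{1-s}g(\eta^s)$.

Put $w:=\eta^s$, $y:=w/(1+w)\leq1/2$, and $k:=\log v/\log\eta=\sqrt\lambda/(\sqrt\lambda+2\log\lambda)$. Then
\begin{equation}
v^{-s}=y^{-k}(1-y)^k\geq y^{-k}e^{-2y},\qquad g(w)\geq g_0e^{(2\lambda-1)y}.
\end{equation}
Minimizing the product over $y>0$ and using $(1-k)\log\lambda\to0$, we obtain
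\begin{equation}
2P_{QC}^{(1)}\geq(1-\eta)\,vg_0\Big[\frac{e(2\lambda-3)}k\Big]^k=[2e+o(1)]\,\lambda vg_0 .  \label{exQ}
\end{equation}
This gives $\kappa\leq\lambda+o(\lambda)$. Choosing $s$ so that $w=1/\lambda$ gives $Q_s=O(g_0)$, so $\kappa\geq\lambda-O(1)$. Therefore $\kappa/\lambda\to1$.

Let $|\Psi'\rangle$ be the unit vector obtained from $|\Psi\rangle$ by removing its vacuum component and normalizing. The test $T=(I-|\Psi'\rangle\langle\Psi'|)\otimes|0\rangle\langle0|$ has
\begin{equation}
\Tr(\rho_BT)=vg_0,\qquad\Tr[\rho_A(I-T)]=(1-\eta)\frac{g(\eta)-g_0}{1-g_0}=O(\lambda\eta g_0)=O(vg_0/\lambda).
\end{equation}
Thus $2P^{(1)}\leq[1+o(1)]vg_0$. Together with Eq.~(\ref{exQ}), this shows that the ratio is at least $[2e+o(1)]\kappa$. Theorem~\ref{sharpTHEO} gives the opposite inequality.~$\blacksquare$

\section{Conclusion\label{concSEC}}

We have shown that the Gaussian formula for the quantum Chernoff bound is a two-sided estimate. For any finite number of modes and copies, it gives the minimal error probability up to a factor linear in the total exponent $N\kappa$. The asymptotically optimal coefficient is $2e$, and for symmetric pairs the factor grows at most like a square root. The lower bounds need no computation beyond $\kappa$ itself. Consequently, if the Chernoff bound of one Gaussian sensing scheme lies below that of another by more than the factor in Eq.~(\ref{main}), its optimal error is provably smaller at the given number of copies. The proofs use Gaussianity only through Lemma~\ref{zeroLEM}, so the lower bounds hold for any two states whose overlap $Q_z$ has no zeros in $\mathcal S$.

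\appendix

\section{A boundary estimate for the Wronskian}

Here we prove Lemma~\ref{refLEM}. Fix $s$, and let $\ell:=1/[s(1-s)]\geq4$.

\medskip\noindent\emph{Poisson formula.} Since $q$ is regular, $\re\psi\geq0$ on a strip centered at $\re z=1/2$ of some width $\pi/\gamma>1$. The Schwarz--Pick lemma for that strip gives $|\psi'|\leq\gamma\,\re\psi$ on the central line. It also bounds $|\psi'|$ by a constant multiple of $\re\psi$ on $\bar{\mathcal S}$. Integrating vertically and then horizontally, we see that $\psi$ and $\psi'$ grow at most like $e^{\gamma|\im z|}$ on $\bar{\mathcal S}$. So does $W$, because $\varphi$ and $\varphi'$ are bounded for $|\re z|\leq1$.

Since $\gamma<\pi$, any function $f$ analytic on $\bar{\mathcal S}$ with this growth obeys the Poisson formula \cite{Widder}
\begin{equation}
f(s)=\sum_{j=0}^1\int_{\mathbb R}\omega_j(t)f(j+it)\,dt,\qquad\omega_j(t):=\frac{\sin\pi s}{2[\cosh\pi t-(-1)^j\cos\pi s]}.  \label{Poisson}
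\end{equation}
The same growth bound justifies the integration by parts and the exchanges of integrals below. The kernels are positive and even, and their integrals add up to one. They satisfy
\begin{equation}
|\omega_j'|\leq\frac\pi{\sin\pi s}\,\omega_j\leq\ell\,\omega_j,  \label{omegaprime}
\end{equation}
as follows from the identity $(\cosh\pi t-c)^2-(1-c^2)\sinh^2\pi t=(c\cosh\pi t-1)^2$ with $c=\pm\cos\pi s$. Set $u_j(t):=\re\psi(j+it)\geq0$ and $\xi_j:=\int u_j\omega_j\,dt$. Eq.~(\ref{Poisson}) gives
\begin{equation}
\xi_0+\xi_1=\psi(s)\leq\xi .  \label{xisum}
\end{equation}

\medskip\noindent\emph{Fourier transforms on the edges.} Let $h(z):=\psi'(z)-\psi'(s)$ and, for real $x$,
\begin{equation}
J_j(x):=\int\omega_j(t)\,h(j+it)\,e^{itx}\,dt .
\end{equation}
Applying Eq.~(\ref{Poisson}) to $h(z)e^{zx}$, we get
\begin{equation}
J_1(x)=-e^{-x}J_0(x).  \label{J01}
\end{equation}
The real part of $h(j+it)$ is even in $t$, and its imaginary part is $-u_j'(t)$. An integration by parts therefore gives
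\begin{equation}
J_j(x)-J_j(-x)=2\int\omega_ju_j'\sin tx\,dt=-2A_j(x),\qquad A_j(x):=\int u_j\,[x\,\omega_j\cos tx+\omega_j'\sin tx]\,dt .
\end{equation}
We combine these two relations with Eq.~(\ref{J01}) at $\pm x$ and solve for $J_0(x)$. For $x\neq0$, and with the help of Eq.~(\ref{omegaprime}), we obtain
\begin{equation}
J_0(x)=-\frac{e^xA_0(x)+A_1(x)}{\sinh x},\qquad|A_j(x)|\leq\xi_j(|x|+\ell).  \label{Jformula}
\end{equation}

\medskip\noindent\emph{Representation of $W$.} For $|y|\leq\delta$, apply Eq.~(\ref{Poisson}) to $W(z)e^{yz}$. Use the first expression of Eq.~(\ref{Wdef}) on the left edge and the second on the right edge. Writing $\psi'=h+\psi'(s)$, we find
\begin{equation}
e^{sy}W(s)=\EE\big[J_0(X+y)-e^yJ_1(X+y)\big]+\int(\omega_0-e^y\omega_1)\,e^{ity}\,[\varphi'(it)+\psi'(s)\varphi(it)]\,dt .
\end{equation}
By Eq.~(\ref{SP}), the last integral has modulus at most $e(\EE|X|+\ell\xi)$. By Eq.~(\ref{J01}), the first bracket equals $(1+e^{-X})J_0(X+y)$. We now average over $y\in[-\delta,\delta]$. The average of $e^{sy}$ is at least $1$, so
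\begin{equation}
|W(s)|\leq\EE|K(X)|+e(\EE|X|+\ell\xi),\qquad K(x):=\frac{1+e^{-x}}{2\delta}\int_{x-\delta}^{x+\delta}J_0(w)\,dw .  \label{WK}
\end{equation}

\medskip\noindent\emph{Estimate of $K$.} We use Eq.~(\ref{Jformula}) in three ranges, always with $|w-x|\leq\delta\leq1$. All implied constants are absolute.

For $x\geq2$, we have $(1+e^{-x})e^w/\sinh w=2+O(e^{-x})$ and $(1+e^{-x})/\sinh w=O(e^{-x})$. Hence $|K(x)|\leq2\xi_0x+O(\ell\xi)$.

For $x\leq-2$, we have $(1+e^{-x})e^w/|\sinh w|=O(e^{-|x|})$ and $(1+e^{-x})/|\sinh w|\leq2e^\delta+O(e^{-|x|})$. Hence $|K(x)|\leq2e^\delta\xi_1|x|+O(\ell\xi)$.

For $|x|\leq2$, both $e^w/\sinh w$ and $1/\sinh w$ equal $1/w+O(1)$. Therefore
\begin{equation}
J_0(w)=-\sum_{j=0}^1\int u_j(t)\,\omega_j'(t)\,\frac{\sin tw}w\,dt+O(\ell\xi).
\end{equation}
The integral of $\sin(tw)/w$ in $w$ is bounded uniformly in $t$ and in the interval of integration. By Eqs.~(\ref{omegaprime}) and~(\ref{xisum}), it follows that $|K(x)|=O(\ell\xi/\delta)$.

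Combining the three ranges with Eq.~(\ref{xisum}), we get
\begin{equation}
\EE|K(X)|\leq2e^\delta\xi\max(\EE X_+,\EE X_-)+O(\ell\xi/\delta).
\end{equation}
Since $\EE|X|\leq2\max(\EE X_+,\EE X_-)$, inserting this into Eq.~(\ref{WK}) proves the lemma.~$\blacksquare$

\end{document}
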